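# Sharp Bounds on Marginal Treatment Effects Without a Smoothness Constant: Log-Concave Selection, Discrete Instruments and Misreported Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper bounds the marginal treatment effect (MTE) with a discrete instrument and no researcher-chosen smoothness constant. We assume that, on an unknown scale for the cost of treatment, take-up is log-concave given the treated outcome and non-take-up is log-concave given the untreated outcome. For any real outcome and any finite instrument, one family of integral inequalities exactly characterizes the potential outcome distributions jointly with the counterfactual distributions at any finite set of take-up rates. For finitely supported outcomes, the marginal treatment responses are then Lipschitz between the observed propensity scores, with a constant computed from the data. If the instrument is also binary, the MTE at these scores has closed-form Kullback–Leibler bounds, sharp under a checkable condition. The characterization extends to outcome-dependent misreporting at a rate of at most $\alpha$. With finite support, cell probabilities bounded below and reported propensity scores spaced $h$ apart, the MTE inside their range is identified up to order $h+\sqrt\alpha$, and this order cannot be improved.

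## 1 Introduction

This paper characterizes what a discrete instrument reveals about the marginal treatment effect when selection into treatment is log-concave and treatment may be misreported.

A discrete instrument identifies a few averages of the MTE and leaves its value at any given point open. Brinch, Mogstad and Wiswall (2017) close this gap with a functional form. Acerenza (2024) assumes instead that the marginal treatment responses are Lipschitz with a known constant $b$, and obtains non-sharp bounds that allow for misreporting. He notes two difficulties. The conclusions depend on the choice of $b$, and the meaning of $b$ depends on how the latent cost is normalized.

We remove $b$. Our assumption is that demand for treatment within each potential-outcome group has a monotone hazard rate, in a direction stated below, on some common scale. The scale need not be known, so the assumption does not depend on a normalization. It holds in the normal selection model, in the bivariate probit, and more generally when the unobservables have a positive log-concave density.

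The assumption has force because probabilities add up to one. Log-concavity limits how fast any outcome-treatment cell can gain probability. A cell can therefore lose probability only as fast as the others can absorb it, and the observed distributions limit both speeds.

We obtain four results. The first three take treatment to be correctly reported.

1. For any real outcome and any finite instrument, Theorem 1 gives the sharp joint identified set for the two potential outcome distributions and the counterfactual distributions at finitely many take-up rates. It includes the MTE at those rates if the outcome has finite support. For other outcomes it includes the MTE strictly between the extreme propensity scores, under a moment condition.
2. For a binary instrument, Theorem 2 gives closed forms. The bounds of Manski (1990) become the first member of a family of Chernoff-type bounds, whose best member is attained for a binary outcome. For finite support, the MTE at the observed propensity scores has Kullback–Leibler bounds, sharp under a condition on the observed cells.
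3. For finite support, Theorem 3 shows that Acerenza's Lipschitz condition is implied between the extreme propensity scores, with an observable $b$.
4. Theorem 4 extends the sharp characterization to misreporting at a rate of at most $\alpha$. For finite support and cell probabilities bounded below, Theorem 5 shows that the resulting loss of precision is of order $\sqrt\alpha$.

The main step is Lemma 3. It shows that the nonlinear constraint that probabilities sum to one can be relaxed to an inequality without enlarging the identified set.

Sharpness always refers to Assumptions 1–4 below. The bounds remain valid under joint log-concavity, or with Acerenza's single misreporting indicator, but we do not claim that they are sharp in those smaller models.

### Related literature

*Marginal treatment effects with discrete instruments*

The framework is that of Heckman and Vytlacil (2005). Mogstad, Santos and Torgovitsky (2018) and Han and Yang (2024) compute bounds by linear programming under linear shape restrictions. Our restriction is nonlinear and involves an unknown scale, so their programs do not cover it. Marx (2024) and Tan, Blanchet and Syrgkanis (2026) derive sharp closed-form bounds on averages of the MTE from the full outcome distribution. Their baseline model does not restrict the MTE at a point, and it needs bounded outcomes to bound the average treatment effect (ATE). Kim, Kwon, Kwon and Lee (2018) introduce the smoothness approach on which Acerenza (2024) builds. Chernozhukov, Fernández-Val, Han and Wüthrich (2024) obtain point identification from an equality restriction on the copula.

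*Log-concavity*

Heckman and Honoré (1990) derive qualitative implications of log-concavity in the Roy model, and Bagnoli and Bergstrom (2005) survey its uses in economics. Two papers are closest in method. Kang and Vasserman (2025) bound welfare by restricting the curvature of a demand curve between observed prices. We have many curves, tied by an adding-up constraint, and no observed price. Miratrix, Wager and Zubizarreta (2018) use log-concavity of the outcome distribution to obtain non-sharp bounds under bounded sampling ratios. We place no shape restriction on the outcome distribution. The chord replacement in Lemma 3 is adapted from Chacon and Walsh (1976).

*Misreported treatment*

Ura (2018) and Tommasi and Zhang (2024) bound local average treatment effects (LATEs). Ban, Kédagni and Acerenza (2026) and Possebom (2026) bound the MTE with a continuous instrument. We use Ura's model of potential reports, together with a bound on the error rate.

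### Outline of the paper

Section 2 sets out the model. Section 3 derives the bounds, first without and then with misreporting. Section 4 gives a numerical illustration and Section 5 concludes. The appendix constructs the models that attain the bounds in Theorems 2 and 5.

## 2 Analytical Framework

The model is

$$
\begin{aligned}
Y&=Y_1D+Y_0(1-D),\\
D&=1\{V\le p(Z)\},\\
D^*&=D(1-\varepsilon_1)+(1-D)\varepsilon_0 .
\end{aligned}\tag{1}
$$

The outcome $Y$ is real. The instrument $Z$ has support $\{z_0,\dots,z_K\}$ with $K\ge1$, and $p_k=p(z_k)$. The indicator $\varepsilon_d$ equals one if the person would misreport treatment $d$. Acerenza (2024) studies the case $\varepsilon_0=\varepsilon_1$, and pure underreporting is the case $\varepsilon_0=0$. Only $(Y,D^*,Z)$ is observed.

**Object of interest:** Let $m_d(v)=E[Y_d\mid V=v]$. We study $MTE(v)=m_1(v)-m_0(v)$, its averages over intervals of $v$, and the distributions of $Y_0$ and $Y_1$.

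**Assumption 1 (Independence).** $Z$ is independent of $(Y_d,V,\varepsilon_d)$ for $d=0,1$, and $V$ is uniform on $(0,1)$.

**Assumption 2 (Relevance).** $0<p_0<\dots<p_K<1$, and $P(p_0<V\le p_K\mid Y_d)>0$ almost surely for $d=0,1$.

**Assumption 3 (Misreporting rate).** $P(D^*\ne D\mid Z=z_k)\le\alpha$ for all $k$, with $\alpha$ known.

**Assumption 4 (Log-concave selection).** There are an open interval $\mathcal T$ and an increasing homeomorphism $F:\mathcal T\to(0,1)$ with the following property. With $C=F^{-1}(V)$, the functions

$$t\mapsto P(C\le t\mid Y_1=y)\qquad\text{and}\qquad t\mapsto P(C>t\mid Y_0=y)$$

are positive and log-concave on $\mathcal T$, for almost every value $y$ of the conditioning variable. Neither $\mathcal T$ nor $F$ is known.

The second part of Assumption 2 says that each outcome group contains some compliers. Assumption 4 says that $C$ has a decreasing reverse hazard rate given $Y_1$ and an increasing hazard rate given $Y_0$.

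**Example.** In the food stamp (SNAP) setting of Kreider, Pepper, Gundersen and Jolliffe (2012) and Acerenza (2024), $Y$ is food insecurity, $C$ is the stigma cost and $t$ measures the attractiveness of the program. Among households with a given $Y_1$, successive equal increases in $t$ must produce weakly smaller percentage increases in enrollment. Among households with a given $Y_0$, they must produce weakly larger percentage falls in non-enrollment.

**Remark 1.** Suppose that $(U_d,C)$ has a positive log-concave density on $\mathbb R^2$ and that $Y_d$ is a weakly monotone function of $U_d$, for $d=0,1$. Conditioning on $Y_d$ then restricts $U_d$ to a point or an interval. Marginals of log-concave functions are log-concave (Prékopa, 1973), so Assumption 4 holds. This covers every nondegenerate Gaussian copula, with arbitrary outcome distributions.

By contrast, in the bivariate probit $m_d(v)=\Phi\big((a+\rho\Phi^{-1}(v))/\sqrt{1-\rho^2}\big)$. Its derivative is unbounded when $0<\rho^2<1/2$, so no global Lipschitz constant covers these models.

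### Identification breakdown

Call $w=(y,d)$ a *cell*, treated if $d=1$ and untreated if $d=0$. Let $R_v$ be the law that $(Y,D)$ would have if the threshold in (1) were set to $v$:

$$R_v(B\times\{1\})=P(Y_1\in B,V\le v),\qquad R_v(B\times\{0\})=P(Y_0\in B,V>v).$$

The law of $(Y,D)$ given $Z=z_k$ is $Q_k=R_{p_k}$.

By positivity in Assumption 4, all $R_v$ with $0<v<1$ have the same null sets. Fix a $\sigma$-finite measure $\mu$ with the same null sets as $Q_0$. When $Y$ has finite support, take counting measure on the cells of positive probability. Integrals over cells are with respect to $\mu$, and statements about cells hold $\mu$-almost everywhere.

Write $q_k$ for the density of $Q_k$, $\bar q(\cdot,d)$ for the density of $Y_d$, and $q(t,\cdot)$ for the density of $R_{F(t)}$. Then $q(t,w)$ is $\bar q(w)$ times one of the conditional probabilities in Assumption 4. Hence $q$ is positive and measurable, and it satisfies:

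- **(P1)** $\log q(\cdot,w)$ is concave. It is nondecreasing for treated cells and nonincreasing for untreated cells.
- **(P2)** $\int q(t,\cdot)=1$ for all $t\in\mathcal T$.
- **(P3)** $F(t)=\int_{d=1}q(t,\cdot)$ tends to $0$ at the left end of $\mathcal T$ and to $1$ at the right end.

We call any positive measurable function with these properties a *path*.

**Lemma 1.** *Every path comes from a law of $(Y_0,Y_1,V)$ that has $V$ uniform and satisfies Assumption 4.*

*Proof.* $F$ takes values in $(0,1)$ and is continuous by dominated convergence. Suppose $F(t)=F(t')$ with $t<t'$. Then the treated cells are constant on $[t,t']$, hence constant after $t$ by (P1), which contradicts (P3). So $F$ is an increasing homeomorphism.

Put $\bar q(w)=\sup_t q(t,w)$. By (P2) and (P3), each $\bar q(\cdot,d)$ is a probability density. The ratio $q(\cdot,w)/\bar q(w)$ is a distribution function for treated cells and a survival function for untreated cells. This defines laws for $(Y_1,C)$ and $(Y_0,C)$, and both give $C$ the distribution $F$. Join them with $Y_0$ and $Y_1$ independent given $C$, and set $V=F(C)$. ∎

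We must therefore describe all paths through $q_0,\dots,q_K$. Log-linear interpolation of each cell loses mass, by Hölder's inequality, and renormalizing can destroy concavity at the observed points. The positions of those points on the $t$ axis are unknown. With misreporting, the $q_k$ are unknown too.

## 3 Identification results

### Identification without misreporting

Let $\alpha=0$, so that the $Q_k$ are observed. Call the sequence $(Q_k)$ *regular* if its members have the same null sets, their treated masses increase strictly within $(0,1)$, and $q_0\ne q_K$ almost everywhere. Assumptions 1, 2 and 4 force regularity. For a path through $(Q_k)$, regularity is equivalent to Assumption 2.

We first give the MTE a meaning at a point. For general outcomes we use the condition

$$\int(1+|y|)(q_0+q_K)\,\big|\log(q_K/q_0)\big|<\infty.\tag{2}$$

This condition concerns only the data. It holds in the normal selection model, where the log ratio grows at most linearly in $|y|$.

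**Lemma 2.** *Let $q$ be a path through the data. Suppose either that $Y$ has finite support and $t\in\mathcal T$, or that (2) holds and $p_0<F(t)<p_K$. Then $\log q(\cdot,w)$ has a derivative $s(w)$ at $t$ for almost every $w$, with $\int qs=0$ and $F'(t)=\int_{d=1}qs>0$. On the corresponding range of $v=F(t)$, the marginal treatment responses have the continuous versions*

$$m_1(v)=\frac{\int_{d=1}y\,qs}{F'(t)},\qquad m_0(v)=-\frac{\int_{d=0}y\,qs}{F'(t)},\qquad\text{so that}\qquad MTE(v)=\frac{\int y\,qs}{\int_{d=1}qs}.\tag{3}$$

*Proof.* Let $s^-\ge s^+$ be the one-sided derivatives of $\log q$. With finite support, all integrals are finite sums. Otherwise, rescale $t$ so that $F(0)=p_0$ and $F(1)=p_K$. By (P1),

$$q\,|s^\pm|\le\frac{\max(q_0,q_K)\,|\log(q_K/q_0)|}{\min(t,1-t)},$$

so (2) allows one-sided differentiation under the integrals.

Differentiating (P2) gives $\int qs^-=\int qs^+=0$. Hence $s^-=s^+$ almost everywhere. The one-sided derivative of a concave function is continuous wherever the function is differentiable, so the integrals in (3) are continuous in $t$.

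If $F'(t)=0$, the treated cells are constant after $t$, which contradicts (P3). Finally, (3) follows by differentiating $\int_{F(a)}^{F(t)}m_1(v)\,dv=\int_{d=1}y\,[q(t,\cdot)-q(a,\cdot)]$ and its untreated analogue. ∎

From now on, $m_d$ and $MTE$ denote these continuous versions.

*The sharp identified set*

Fix take-up rates $0<v_1<\dots<v_J<1$ that include $p_0,\dots,p_K$. A *candidate* consists of probability densities $\bar q(\cdot,0)$ and $\bar q(\cdot,1)$ for the potential outcomes, together with positive probability densities $r_j$ for the $R_{v_j}$. We require $\int_{d=1}r_j=v_j$, and $r_j=q_k$ whenever $v_j=p_k$.

Suppose a path generates the candidate. Let $t_j=F^{-1}(v_j)$, and let $s_j$ be the right derivative of $\log q$ at $t_j$. A concave function lies below its tangents, so on $\mathcal T$,

$$q(t,w)\le H(t,w):=\min\Big\{\bar q(w),\ \min_{j}\,r_j(w)\,e^{s_j(w)(t-t_j)}\Big\}.$$

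Thus $\int H(t,\cdot)\ge1$ on $\mathcal T$. To the right of $\mathcal T$, monotonicity gives $H=\bar q$ on the treated cells. To the left, it gives $H=\bar q$ on the untreated cells. So $\int H(t,\cdot)\ge1$ for all real $t$.

This inequality turns out to be sufficient as well.

**Lemma 3.** *Let $H$ be positive and measurable, and let it satisfy (P1) on $\mathbb R$. Suppose that each $\log H(\cdot,w)$ is Lipschitz and that $H\le\bar q$ for an integrable $\bar q$. Suppose also that $\int H(t,\cdot)\ge1$ for all $t$, with equality at some $t_1$. Then some positive measurable $q\le H$ satisfies (P1) and (P2) on $\mathbb R$.*

*Proof.* For a function $\ell(t,w)$ that is concave in $t$ and a compact interval $I$, let $\ell^I$ be obtained by replacing every $\ell(\cdot,w)$ by its chord on $I$. This operation lowers $\ell$. It preserves concavity, monotonicity and Lipschitz constants, and $\ell\le\tilde\ell$ implies $\ell^I\le\tilde\ell^I$. Call $\ell$ *feasible* if $\int e^{\ell(t,\cdot)}\ge1$ for all $t$.

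List the nondegenerate compact intervals with rational endpoints as $I_1,I_2,\dots$, so that each appears infinitely often. Put $\ell_0=\log H$. Let $\ell_n=\ell_{n-1}^{I_n}$ if this function is feasible, and let $\ell_n=\ell_{n-1}$ otherwise. The sequence decreases to a measurable limit $\ell$, which is feasible by dominated convergence.

Feasibility forces $\ell(t_1,\cdot)=\ell_0(t_1,\cdot)$. The Lipschitz bounds then make $\ell(\cdot,w)$ finite everywhere, for almost every $w$. So $q=e^\ell$ is positive and satisfies (P1). Its mass $S(t)=\int q(t,\cdot)$ is continuous and bounded, with $S\ge1$ and $S(t_1)=1$.

Suppose $S(t)>1$. For a short enough rational interval $I=[a,b]$ with $a<t<b$, we have $\int\min\{q(a,\cdot),q(b,\cdot)\}>1$. Then $\ell^I$ is feasible, and so is every $\ell_{n-1}^I\ge\ell^I$. The replacement is therefore made each time $I_n=I$. It follows that every $\ell(\cdot,w)$ is affine on $I$.

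Hence every $\ell(\cdot,w)$ is affine on each component of the open set $\{S>1\}$, and $S$ is convex there. On a bounded component, $S$ equals one at both ends, so $S\le1$ inside. An unbounded component is a half-line on which $S$ is convex and bounded and equals one at the finite end, so again $S\le1$. Both cases are contradictions, and $S\equiv1$. ∎

Now take regular data and a candidate. Suppose that $\int H(t,\cdot)\ge1$ for all $t$, for some $t_1<\dots<t_J$ and some $s_j$ with $(2d-1)s_j\ge0$. Since $H(t_j,\cdot)\le r_j$ and $\int r_j=1$, we have $H(t_j,\cdot)=r_j$. In particular $\bar q>0$. Lemma 3 gives $q\le H$ with unit mass, and therefore $q(t_j,\cdot)=r_j$.

To check (P3), note that on treated cells

$$r_1\le q_0<q_K\le r_J\le r_1e^{s_1(t_J-t_1)}.$$

So $s_1>0$ on these cells, and the treated mass of $H$ vanishes as $t\to-\infty$. In the same way $s_J<0$ on untreated cells, and the untreated mass vanishes as $t\to\infty$. Thus $q$ is a path.

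In the model given by Lemma 1, the density of $Y_d$ is at most $\bar q(\cdot,d)$, hence equal to it. Finally, $s_j$ is a supergradient of $\log q$ at $t_j$, so it is the derivative whenever Lemma 2 applies. We have proved the main result.

**Theorem 1.** *Let $\alpha=0$ and let $(Q_k)$ be regular. A candidate $(\bar q,r_1,\dots,r_J)$ is generated by a model satisfying Assumptions 1–4 if and only if there are numbers $t_1<\dots<t_J$ and measurable real functions $s_j$, with $(2d-1)s_j\ge0$, such that*

$$\int\min\Big\{\bar q,\ \min_j\,r_j\,e^{s_j(t-t_j)}\Big\}\ \ge\ 1\qquad\text{for all }t\in\mathbb R.\tag{4}$$

*Suppose further that $Y$ has finite support, or restrict attention to $p_0<v_j<p_K$ and assume (2). Then the values $MTE(v_j)$ jointly attainable with the candidate are exactly*

$$MTE(v_j)=\frac{\int y\,r_js_j}{\int_{d=1}r_js_j},$$

*as $(t_j,s_j)_{j\le J}$ ranges over the solutions of (4).*

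The ATE and the LATE between any two of the $v_j$ are functions of the candidate. Theorem 1 therefore gives their sharp joint identified set, whenever the means exist. With finite support, (4) has finitely many unknowns.

**Remark 2.** With three instrument values, Assumption 4 is refutable. Concavity requires a single $\lambda>0$ such that $\log(q_2/q_1)\le\lambda\log(q_1/q_0)$ in every cell. For regular data, solvability of (4) is the complete testable implication.

*Closed forms for a binary instrument*

Let $K=1$, and rescale $t$ so that $q(0,\cdot)=q_0$ and $q(1,\cdot)=q_1$. Write $E_k$ for expectation under $Q_k$, and define

$$\delta=\log(q_1/q_0),\qquad \Delta_p=p_1-p_0,\qquad LATE=\frac{E_1[Y]-E_0[Y]}{\Delta_p},$$

$$L_0=-E_0[\delta],\qquad L_1=E_1[\delta],\qquad \kappa=\int\big[\max(q_0,q_1)\,|\delta|-|q_1-q_0|\big].$$

Here $L_0$ and $L_1$ are the two Kullback–Leibler divergences between the arms of the instrument.

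Consider first the potential outcomes. For every $t\in\mathcal T$, the probability $P(Y_1\in B)$ is at most the mass that $q(t,\cdot)$ gives to $(B\times\{1\})\cup\{d=0\}$. For $\lambda\ge1$ in $\mathcal T$, concavity gives $q(\lambda,\cdot)\le q_1^\lambda q_0^{1-\lambda}$. For $\lambda$ to the right of $\mathcal T$, the same function bounds $\bar q$ on the treated cells. This argument and its mirror image give

$$P(Y_1\in B)\le\inf_{\lambda\ge1}\int_{(B\times\{1\})\cup\{d=0\}}q_1^\lambda q_0^{1-\lambda},\qquad
P(Y_0\in B)\le\inf_{\lambda\ge1}\int_{(B\times\{0\})\cup\{d=1\}}q_0^\lambda q_1^{1-\lambda}.\tag{5}$$

Setting $\lambda=1$ gives Manski's bounds.

Next let $Y\in[0,1]$ and $\kappa<\infty$, so that (2) holds. Fix $t\in(0,1)$, write $q=q(t,\cdot)$, and put

$$x=qs-(q_1-q_0),\qquad u=q-(1-t)q_0-tq_1,\qquad a_k=q\log(q/q_k)-q+q_k.$$

Concavity gives $ts\le\log(q/q_0)$ and $-(1-t)s\le\log(q/q_1)$. These inequalities rearrange to

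$$tx\le a_0+u,\qquad -(1-t)x\le a_1+u.$$

Both $x$ and $u$ integrate to zero. So for any measurable set $A$ of cells,

$$\int_Ax=t\int_Ax-(1-t)\int_{A^c}x\le\int_Aa_0+\int_{A^c}a_1.$$

Because $q$ lies between $q_0$ and $q_1$, we have $a_0\le q_1\delta-(q_1-q_0)$ and $a_1\le(q_1-q_0)-q_0\delta$. Since $2|q_1-q_0|\le(q_0+q_1)|\delta|$, both are at most the integrand of $\kappa$. Hence $\int_Ax\le\kappa$ for all $A$. For every bounded measurable $g$, it follows that

$$\Big|\int g\,qs-\int g\,(q_1-q_0)\Big|\le\kappa\,(\sup g-\inf g).\tag{6}$$

Take $g=y-MTE(v)\,d$ with $v=F(t)$. The first integral vanishes by (3), which leaves

$$|MTE(v)-LATE|\le\big(1+|MTE(v)|\big)\frac{\kappa}{\Delta_p}.\tag{7}$$

Taylor's theorem gives

$$\kappa\le\frac12\int\frac{(q_1-q_0)^2}{\min(q_0,q_1)}.\tag{8}$$

So the right side of (7) is of order $\Delta_p$ when the proportional change in each cell is of order $\Delta_p$.

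Finally, let $Y$ have finite support and let $v\in[p_0,p_1]$. Put $t=F^{-1}(v)$ and $r=q(t,\cdot)$. Lemma 2 and concavity give

$$t\in[0,1],\quad \sum r=1,\quad\sum_{d=1}r=v,\quad\sum rs=0,\quad q_0\le re^{-ts},\quad q_1\le re^{(1-t)s}.\tag{9}$$

At $v=p_0$ we have $t=0$ and $r=q_0$. The remaining conditions say that $q_0s=q_0\delta+L_0\pi$ for a probability vector $\pi$ on the cells. At $v=p_1$ they say that $q_1s=q_1\delta-L_1\pi$.

In both cases (3) is a ratio of affine functions of $\pi$. The denominator is at least $E_0[D\delta]>0$ in the first case and at least $-E_1[(1-D)\delta]>0$ in the second. The range of the ratio is therefore the interval spanned by its values at the vertices:

$$MTE(p_0)\in\operatorname{conv}\Big\{\frac{E_0[Y\delta]+yL_0}{E_0[D\delta]+dL_0}\Big\}_{(y,d)},\qquad
MTE(p_1)\in\operatorname{conv}\Big\{\frac{E_1[Y\delta]-yL_1}{E_1[D\delta]-dL_1}\Big\}_{(y,d)}.\tag{10}$$

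Here $(y,d)$ ranges over the cells of positive probability. This proves the validity claims in the next theorem. Appendix B proves the claims of attainment.

**Theorem 2.** *Let Assumptions 1–4 hold with $\alpha=0$ and $K=1$.*

1. *The bounds (5) hold for every outcome and every Borel set $B$. If $Y$ is binary and all four cells have positive probability, each bound with $B=\{0\}$ or $B=\{1\}$ is attained by some model.*
2. *If $Y\in[0,1]$ and $\kappa<\infty$, then (7) holds for all $v\in(p_0,p_1)$.*
3. *If $Y$ has finite support, then (10) holds. Suppose in addition that*

$$q_1\delta\ge L_1\ \text{ on each treated cell},\qquad -q_0\delta\ge L_0\ \text{ on each untreated cell}.\tag{11}$$

*Then each interval in (10) is the sharp identified set. Moreover, for each $v\in[p_0,p_1]$, the sharp identified set for $MTE(v)$ consists of the values $\sum y\,rs/\sum_{d=1}rs$ over the solutions $(t,r,s)$ of (9).*

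The left sides of (11) are of first order in $Q_1-Q_0$, and the right sides are of second order. So (11) holds when the first stage is small relative to the cell probabilities and to the share of each outcome among compliers.

**Remark 3.** The bounds (5) can replace a support assumption. Suppose that $0<a\le|\delta|\le A$ and that $E|Y|^\nu<\infty$ for some $\nu>1+A/a$. Put $\beta=Q_1(|Y|>y)$. Then

$$P(|Y_1|>y)\le\inf_{\tau\ge0}\big(\beta e^{A\tau}+e^{-a\tau}\big)\le2\beta^{a/(a+A)}.$$

By Markov's inequality, this bound is integrable over $y>0$. The same argument applies to $Y_0$. The identified set for the ATE is thus bounded, even if $Y$ is not.

*Smoothness as a consequence*

Return to general $K$, and let $Y$ have finite support in $[0,1]$. With minima over cells of positive probability, define

$$b^*=\frac1{\min_yq_0(y,1)}+\frac1{\min_yq_K(y,0)}.$$

Take $p_0\le v<v'\le p_K$. The proof of (6) applies to the pair $R_v,R_{v'}$ in place of $Q_0,Q_1$, and it extends to the endpoints by continuity. Between these two laws, the treated cells gain total mass $v'-v$ and the untreated cells lose the same amount. So (8) gives $\kappa\le b^*(v'-v)^2/2$.

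Apply (6) at the endpoint $v$ with $g=d\,(y-m_1(v))$, whose range has length at most one. It shows that $m_1(v)$ is within $b^*(v'-v)/2$ of the average of $m_1$ over $[v,v']$. The same is true of $m_1(v')$. The argument for $m_0$ uses $g=(1-d)(y-m_0(v))$. The triangle inequality now gives the following result.

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold, and let $Y$ have finite support in $[0,1]$. Then $|m_d(v)-m_d(v')|\le b^*|v-v'|$ for $d=0,1$ and all $v,v'\in[p_0,p_K]$. When $\alpha=0$, the constant $b^*$ is identified.*

### Identification of the MTE with misreporting

Let $Q_k^*$ be the observed law of $(Y,D^*)$ given $Z=z_k$. For a measure $N$ on cells, let $N^\flat$ be its image under $(y,d)\mapsto(y,1-d)$. Call a sequence of nonnegative measures *monotone* if its treated part is nondecreasing in $k$ and its untreated part is nonincreasing.

In any model, the misreporters contribute the measures

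$$N_k(B\times\{1\})=P(Y_1\in B,V\le p_k,\varepsilon_1=1),\qquad N_k(B\times\{0\})=P(Y_0\in B,V>p_k,\varepsilon_0=1).$$

Let $M_k$ be the corresponding measures for truthful reporters. Then

$$Q_k=M_k+N_k,\qquad Q_k^*=M_k+N_k^\flat,\qquad (M_k),(N_k)\text{ are monotone},\qquad N_k\text{ has mass at most }\alpha.\tag{12}$$

Conversely, take any law of $(Y_0,Y_1,V)$ and thresholds whose $Q_k$ satisfy (12). Set $p_{-1}=0$ and $Q_{-1}=N_{-1}=0$. On the event $p_{k-1}<V\le p_k$, the subprobability law of $Y_1$ is the treated part of $Q_k-Q_{k-1}$. The treated part of $N_k-N_{k-1}$ lies between zero and this measure.

On that event, let $P(\varepsilon_1=1\mid Y_1,V)$ be the Radon–Nikodym derivative of the second measure with respect to the first. Put $\varepsilon_1=0$ when $V>p_K$. Define $\varepsilon_0$ in the same way, working downward from $V=1$. Summing over intervals recovers each $N_k$, and hence each $Q_k^*$. This proves the next theorem.

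**Theorem 4.** *Under Assumptions 1–4, the sharp identified set for the laws of $Y_0$ and $Y_1$ and finitely many $R_v$ is the union of the sets in Theorem 1 over all regular sequences $(Q_k)$ that satisfy (12). For each sequence, its propensity scores are added to the grid of take-up rates. If $Y$ has finite support, the statement holds jointly with the MTE at those rates.*

For finite support, (12) is a system of linear constraints. Pure underreporting adds the linear constraint $N_k(d=0)=0$. Administrative counts of participants add linear constraints on $Q_k(d=1)$.

We now measure the cost of misreporting. Let $Y$ have finite support $\mathcal Y\subset[0,1]$, and suppose that

$$Q_k^*(y,d)\ge\eta>0\ \text{ for all }k,\ y\in\mathcal Y,\ d\in\{0,1\},\qquad \alpha\le\eta/2.\tag{13}$$

By (12), each true cell has probability at least $\eta/2$, so $b^*\le4/\eta$. The reported propensity score $p_k^*=Q_k^*(d=1)$ is within $\alpha$ of $p_k$.

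Choose $j$ and $k$ with $p_j^*+\alpha<v<p_k^*-\alpha$, so that $p_j<v<p_k$. Let $\Delta^*=p_k^*-p_j^*$, and let

$$W_{jk}=\frac{E[Y\mid Z=z_k]-E[Y\mid Z=z_j]}{\Delta^*}$$

be the Wald ratio computed from the reports. Let $\theta$ be the average of the MTE over $[p_j,p_k]$. Theorem 3 gives $|MTE(v)-\theta|\le b^*(p_k-p_j)$. Also $W_{jk}=\theta\,(p_k-p_j)/\Delta^*$, where $|\theta|\le1$ and $|p_k-p_j-\Delta^*|\le2\alpha$. Therefore

$$|MTE(v)-W_{jk}|\le\frac{4(\Delta^*+2\alpha)}{\eta}+\frac{2\alpha}{\Delta^*}.\tag{14}$$

The two terms trade off as in Landau's inequality for derivatives. If $2\sqrt\alpha<\Delta^*\le2\sqrt\alpha+2h$, the right side is at most $17(h+\sqrt\alpha)/\eta$. This proves the first part of the last theorem. Appendix C proves the second.

**Theorem 5.** *Let Assumptions 1–4 hold.*

1. *Suppose that $Y$ has finite support in $[0,1]$ and that (13) holds. Suppose that each of the intervals $[v-\sqrt\alpha-h,\,v-\sqrt\alpha)$ and $(v+\sqrt\alpha,\,v+\sqrt\alpha+h]$ contains a reported propensity score. Then the identified set for $MTE(v)$ has diameter at most $34(h+\sqrt\alpha)/\eta$.*
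2. *There are constants $c,\alpha_0>0$ with the following property. Let the data come from truthful reports, with $Y_1\sim\text{Bernoulli}(3/4)$ and $Y_0\sim\text{Bernoulli}(1/4)$ independent of $V$. Let all $p_k$ lie in $[1/4,3/4]$, at distance at least $h/2$ from $1/2$. For $\alpha\le\alpha_0$, the identified set for $MTE(1/2)$ has diameter at least $c(h+\sqrt\alpha)$. This remains true if $\varepsilon_0=\varepsilon_1$ is imposed.*

For small $h$ and $\alpha$, both parts apply to these data when the propensity scores form a grid of spacing $h$ with $1/2$ midway between two points. Refining the instrument then improves the order of the bounds until it has about $\alpha^{-1/2}$ values, and no further.

## 4 Application: a numerical illustration based on SNAP

Table 1 is a hypothetical population with truthful reports. Its participation rates, 0.40 and 0.50, are close to those reported in Acerenza (2024). The LATE on food insecurity is $-0.25$.

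*Table 1: Cell probabilities*

| $(y,d)$ | $(1,1)$ | $(0,1)$ | $(1,0)$ | $(0,0)$ |
|---|---|---|---|---|
| $q_0$ | 0.210 | 0.190 | 0.240 | 0.360 |
| $q_1$ | 0.250 | 0.250 | 0.175 | 0.325 |

Here $L_0=0.0239$, $L_1=0.0237$ and $\kappa=0.0248$. The smallest left side in (11) is $0.0368$, so that condition holds. Table 2 reports the bounds from Theorem 2.

*Table 2: Sharp bounds*

| Parameter | Without Assumption 4 | With Assumption 4 |
|---|---|---|
| $MTE(0.4)$ | $[-1,\,1]$ | $[-0.442,\,-0.136]$ |
| $MTE(0.5)$ | $[-1,\,1]$ | $[-0.400,\,-0.104]$ |
| $E[Y_1]$ | $[0.250,\,0.750]$ | $[0.255,\,0.712]$ |
| $E[Y_0]$ | $[0.240,\,0.640]$ | $[0.304,\,0.638]$ |

Since $\kappa/\Delta_p<0.25$, inequality (7) shows that the MTE is negative throughout the complier range. At the two observed propensity scores, Acerenza's bounds are $-0.25\pm0.1\,b$. Ours are about as wide as his at $b=1.5$, and they require no choice of $b$. The gain for the population means is modest, because these means require extrapolation far from the compliers.

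## 5 Conclusions

Log-concavity of selection on an unknown scale can take the place of a Lipschitz constant in the analysis of discrete instruments. Its empirical content is given exactly by (4), together with the constraints (12) when treatment is misreported. For finitely supported outcomes, it implies that the marginal treatment responses are Lipschitz over the range of the propensity score, and it yields explicit bounds on the MTE. The sharp set under the stronger assumption of a jointly log-concave density remains open, as does optimal inference on the bounds.

## Appendix A: Two constructions for finitely many cells

**Lemma A.1.** *Let $q_0\ne q_1$ be positive probability vectors, and let $(t,r,s)$ satisfy (9). There is a $C^1$ curve of positive probability vectors on $[0,1]$, with each coordinate log-concave, that runs from $q_0$ to $q_1$ and has value $r$ and log-derivative $s$ at $t$. If $t=1$, every coordinate with $s=\delta$ is log-linear.*

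*Proof.* We have $s\ne0$, since otherwise (9) gives $q_0=r=q_1$. Suppose $t<1$, and put $g=(1-t)s-\log(q_1/r)\ge0$. Strict Jensen gives $\sum re^{(1-t)s}>1$, so $g\ne0$. Define

$$G(\tau,\phi)=\sum r\,e^{s(\tau-t)-g\phi}.$$

This function is convex, with $\partial_\phi G<0$ and $G(t,0)=G(1,1)=1$. For $\tau\in[t,1]$, Jensen's inequality gives $G(\tau,0)\ge1$, and convexity gives $G\big(\tau,\frac{\tau-t}{1-t}\big)\le1$. So $G(\tau,\phi(\tau))=1$ has a unique solution $\phi(\tau)$.

The function $\phi$ is smooth by the implicit function theorem. It is convex because it is the lower boundary of the convex set $\{G\le1\}$. It satisfies $\phi(t)=0$ and $\phi(1)=1$, and $\phi'(t)=0$ because $\sum rs=0$. The curve $re^{s(\tau-t)-g\phi(\tau)}$ therefore has the required properties on $[t,1]$.

If $t>0$, make the same construction on $[0,t]$ with $g=-ts-\log(q_0/r)$. The two pieces have the same value and derivative at $t$. When $t=0$ or $t=1$, (9) forces $r=q_0$ or $r=q_1$ respectively, and one piece suffices. For $t=1$ we have $g=\delta-s$, which proves the last claim. ∎

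**Lemma A.2.** *Let $q$ be positive and $C^1$ on $[a,b]$ and satisfy (P1) and (P2) there. Suppose $q(a,w)\ne q(b,w)$ for all $w$. Then $q$ extends to a path on $\mathbb R$ in which every treated cell with zero derivative at $b$ is constant after $b$.*

*Proof.* Let $s$ be the log-derivative at $b$. By (P1), $s<0$ on untreated cells and $s\ge0$ on treated cells. By (P2), $\sum q(b,\cdot)s=0$, so $s>0$ on some treated cell.

At $b+\tau$, for $\tau\ge0$, give untreated cells the values $q(b,w)e^{s(w)\tau}$ and treated cells the values $q(b,w)e^{s(w)\phi(\tau)}$. Choose $\phi(\tau)$ to make the total equal to one. The total is convex in $(\tau,\phi)$, decreasing in $\tau$, and strictly increasing and unbounded in $\phi$. So $\phi$ exists and is increasing and concave, with $\phi(0)=0$ and $\phi'(0)=1$.

Thus (P1) and (P2) hold across $b$, and the untreated mass tends to zero. The extension to the left of $a$ is the mirror image. ∎

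## Appendix B: Attainment in Theorem 2

*Part 3.* Take a solution of (9) and the curve from Lemma A.1. Let $\sigma$ be its log-derivative at $1$. Concavity gives $\sigma\le\delta$, and unit mass gives $\sum q_1(\delta-\sigma)=L_1$. By (11),

$$q_1\sigma\ge q_1\delta-L_1\ge0\quad\text{on treated cells}.$$

By concavity of their logarithms, these cells are nondecreasing on $[0,1]$. The same argument at $0$ shows that the untreated cells are nonincreasing. Lemmas A.2 and 1 then give a model that matches the data, and by (3) its MTE at $v$ is $\sum y\,rs/\sum_{d=1}rs$. Every probability vector $\pi$ in the derivation of (10) gives a solution of (9), so every point of both intervals is attained.

*Part 1.* By symmetry it suffices to treat $Y_1$. Let $w'$ be the treated cell whose outcome is in $B$, and let $w^*$ be the other treated cell. Put

$$\Gamma(\lambda)=\sum_{w\ne w^*}q_0(w)e^{\lambda\delta(w)}.$$

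This function is convex, and it tends to infinity as $\lambda\to\infty$ because $\delta(w')>0$. Let $\lambda^*$ minimize it on $[1,\infty)$. The bound in (5) is $\Gamma(\lambda^*)$.

Suppose first that $\lambda^*>1$. On $[0,\lambda^*]$, set $q(t,w)=q_0(w)e^{t\delta(w)}$ for $w\ne w^*$, and set $q(t,w^*)=1-\Gamma(t)$. The last function is positive, increasing and concave, with zero derivative at $\lambda^*$. The curve satisfies (P1) and (P2) and passes through $q_0$ and $q_1$.

Suppose instead that $\lambda^*=1$, so that $\Gamma'(1)\ge0$. Put $s=\delta$ on the untreated cells, and put

$$s(w^*)=0,\qquad s(w')=\delta(w')-\Gamma'(1)/q_1(w').$$

Then $s\le\delta$ and $\sum q_1s=0$, and the latter implies $s(w')>0$. Apply Lemma A.1 with $t=1$ and $r=q_1$. The untreated cells are log-linear and decreasing. The treated cells are log-concave with a nonnegative final derivative, hence nondecreasing.

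In both cases, Lemma A.2 gives a path on which $w^*$ stays at $1-\Gamma(\lambda^*)$ after $\lambda^*$. In the resulting model, $P(Y_1\in B)=\Gamma(\lambda^*)$. ∎

## Appendix C: The lower bound in Theorem 5

Let $\beta_d$ be the probability mass function of $Y_d$. The true model has cells

$$r_u(y,1)=u\,\beta_1(y),\qquad r_u(y,0)=(1-u)\,\beta_0(y),$$

and $MTE\equiv1/2$. Put $u=1/(1+e^{-t})$. For $u\in[1/4,3/4]$, each $\log r_u$ has second derivative $-u(1-u)\le-3/16$ in $t$, and its first derivative is bounded away from zero.

Hence there is an absolute constant $\gamma_0>0$ with the following property. If we add to the cells functions of $u$ that sum to zero and have $C^2$ norm at most $\gamma_0$, then positivity, (P1), (P2) and strict monotonicity still hold on this range. Lemmas A.2 and 1 turn any such perturbation into a model. Below, $\gamma>0$ is a small enough absolute constant.

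*The gap between instrument values.* Let $h>0$. Fix a smooth $\psi$ supported in $[-1,1]$ with $\psi'(0)=1$. Add

$$\gamma\,(h/2)^2\,\psi\big((2u-1)/h\big)$$

to cell $(1,1)$ and subtract it from cell $(0,1)$. The data and the take-up rates do not change, and reports remain truthful. The value of $MTE(1/2)$ becomes $1/2+\gamma h/2$.

*Misreporting.* Let $\alpha>0$. Fix a smooth nondecreasing $\Psi_0$ that equals $0$ below $-1$ and $1$ above $1$, with $\Psi_0(0)=1/2$ and $\Psi_0'(0)=1$. Put

$$\Psi(u)=\Psi_0\big(\gamma(u-\tfrac12)/\sqrt\alpha\big).$$

Starting again from $r_u$, add $\alpha(\Psi-1/2)$ to both treated cells and subtract it from both untreated cells. If $\gamma$ and then $\alpha_0$ are small enough, this perturbation has $C^2$ norm at most $\gamma_0$, and $\Psi'$ is supported in $(1/4,3/4)$.

The true take-up rate at $u$ is now $u+\alpha(2\Psi(u)-1)$, which equals $1/2$ at $u=1/2$. The mean outcome is still $1/4+u/2$. Therefore

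$$MTE(1/2)=\frac{1}{2(1+2\gamma\sqrt\alpha)}.$$

It remains to specify the reports. Index people by the value of $u$ at which they enter treatment. On $[1/4,3/4]$, the joint density of this index and $Y_d=y$ is $\beta_d(y)+\alpha\Psi'(u)$. For each $y$ and $d$, let misreporters account for $\alpha\Psi'(u)/2$ of this density, and let everyone else be truthful.

The misreporters have total density $\alpha\Psi'(u)$ for both values of $d$. A single indicator $\varepsilon=\varepsilon_0=\varepsilon_1$ therefore suffices: draw $(V,\varepsilon)$ first, and then draw $Y_0$ and $Y_1$ independently given this pair. We have $P(\varepsilon=1)=\alpha$.

At threshold $u$, the misreporters put mass $\alpha\Psi/2$ on each treated cell and $\alpha(1-\Psi)/2$ on each untreated cell. The reported probability of $(y,1)$ is

$$r_u(y,1)+\alpha\big(\Psi-\tfrac12\big)-\frac{\alpha\Psi}2+\frac{\alpha(1-\Psi)}2=r_u(y,1),$$

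and the reported probability of $(y,0)$ is likewise $r_u(y,0)$. Assigning to $z_k$ its original value of $u$ reproduces the data.

The identified set thus contains both $1/2+\gamma h/2$ and $1/(2+4\gamma\sqrt\alpha)$. If $h$ or $\alpha$ is zero, the true model supplies the corresponding point. The distance between the two points is at least $c(h+\sqrt\alpha)$. ∎

## References

Acerenza, S. (2024). Partial identification of marginal treatment effects with discrete instruments and misreported treatment. *Oxford Bulletin of Economics and Statistics*. arXiv:2110.06285.

Bagnoli, M. and T. Bergstrom (2005). Log-concave probability and its applications. *Economic Theory*.

Ban, K., D. Kédagni and S. Acerenza (2026). Local average and marginal treatment effects with a misclassified treatment. arXiv:2105.00358.

Brinch, C., M. Mogstad and M. Wiswall (2017). Beyond LATE with a discrete instrument. *Journal of Political Economy*.

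Chacon, R. and J. Walsh (1976). One-dimensional potential embedding. *Séminaire de Probabilités X*.

Chernozhukov, V., I. Fernández-Val, S. Han and K. Wüthrich (2024). Estimating causal effects of discrete and continuous treatments with binary instruments. arXiv:2403.05850.

Han, S. and S. Yang (2024). A computational approach to identification of treatment effects for policy evaluation. *Journal of Econometrics*.

Heckman, J. and B. Honoré (1990). The empirical content of the Roy model. *Econometrica*.

Heckman, J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica*.

Kang, Z. Y. and S. Vasserman (2025). Robustness measures for welfare analysis. *American Economic Review*.

Kim, W., K. Kwon, S. Kwon and S. Lee (2018). The identification power of smoothness assumptions in models with counterfactual outcomes. *Quantitative Economics*.

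Kreider, B., J. Pepper, C. Gundersen and D. Jolliffe (2012). Identifying the effects of SNAP (food stamps) on child health outcomes when participation is endogenous and misreported. *Journal of the American Statistical Association*.

Manski, C. (1990). Nonparametric bounds on treatment effects. *American Economic Review*.

Marx, P. (2024). Sharp bounds in the latent index selection model. *Journal of Econometrics*. arXiv:2012.02390.

Miratrix, L., S. Wager and J. Zubizarreta (2018). Shape-constrained partial identification of a population mean under unknown probabilities of sample selection. *Biometrika*.

Mogstad, M., A. Santos and A. Torgovitsky (2018). Using instrumental variables for inference about policy relevant treatment parameters. *Econometrica*.

Possebom, V. (2026). Crime and mismeasured punishment: Marginal treatment effect with misclassification. *Review of Economics and Statistics*.

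Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*.

Tan, J., J. Blanchet and V. Syrgkanis (2026). Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport. arXiv:2604.12263.

Tommasi, D. and L. Zhang (2024). Bounding program benefits when participation is misreported. *Journal of Econometrics*.

Ura, T. (2018). Heterogeneous treatment effects with mismeasured endogenous treatment. *Quantitative Economics*.
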